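\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{Semiparametric discrete data regression under misspecification:\\ exact Monte Carlo sampling and root-$n$ posterior inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counts and rounded measurements can be modeled by passing a latent linear regression through an unknown monotone transformation. Kowal and Wu gave a Monte Carlo sampler for a surrogate posterior in this model and proved that the sampled transformation converges. That result has no rate, and its limit depends on the prior for the regression coefficients. This paper places a Bayesian bootstrap prior on the increments of the transformation and keeps the full likelihood. If the covariates have two moments, the joint posterior concentrates exponentially fast at the Kullback--Leibler projection of the truth whenever that projection is unique. If the covariates are bounded, each finite linear combination of the parameters contracts at rate $n^{-1/2}$, and its posterior is within $n^{-1/2+o(1)}$ of a normal distribution in total variation. In the same setting, a rejection sampler returns exact independent draws from the joint posterior after an expected $n^{o(1)}$ proposals, each of linear cost. The model need not be correct, and the tails of the response are unrestricted.
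\end{abstract}

\section{Introduction}

Integer-valued responses rarely follow a textbook distribution. A flexible remedy is to specify a regression model on a latent continuous scale and to learn how that scale maps to the integers. For data $\{(x_i,y_i)\}_{i=1}^n$ in $\R^p\times\Z$, \citet{KW21} use
\begin{align}
y_i=j&\iff g_{j-1}\le z_i<g_j,\label{tr}\\
z_i&=x_i'\theta+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,1).\label{lm}
\end{align}
The cutpoint $g_j$ is the value of an unknown monotone \emph{transformation} $g$ at the upper end of the $j$th rounding interval. The intercept and the error scale are absorbed by $g$.

Their algorithm draws $g=F_Z^{-1}\circ F_Y$ from Bayesian bootstrap models for the marginal distributions of $x$ and $y$, and then draws $\theta$ given $g$. Their main asymptotic result (Theorem~2) is that the draws of $g$ converge pointwise. They also prove consistency for $\theta$ under misspecification when $g$ is known (Theorem~6), and combine the two conclusions in a joint statement (Corollary~1). However, $F_Z$ is the \emph{prior} predictive distribution of $z$. The limit of $g$ therefore need not be the transformation that generated the data.

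\begin{example}\label{ex}
Let $x=\pm1$ with equal probability, and generate $y\in\{0,1,2\}$ from \eqref{tr}--\eqref{lm} with $\theta=0$ and $(g_0,g_1)=(-1,1)$. Use the prior $\theta\sim N(0,1)$, which here is the Zellner prior used by \citet{KW21}. Then $F_Z$ is the $N(0,2)$ distribution function for all bootstrap weights, so the sampled cutpoints converge to $(-\sqrt2,\sqrt2)$. No value of $\theta$ repairs this. Equal conditional probabilities for $y=0$ and $y=2$ force $\theta=0$, and then $y=1$ has probability $0.84$ instead of $0.68$.
\end{example}

A sharper theorem thus calls for a different posterior. We move the Bayesian bootstrap from the probabilities of the response values to the widths $g_j-g_{j-1}$, and we use the exact likelihood. Without assuming a correct model or any tail condition on $y$, we prove (i) strong joint consistency at a target that is free of the prior (Theorem~\ref{thm-con}), (ii) exact Monte Carlo sampling at nearly linear cost per draw (Theorem~\ref{thm-mc}), and (iii) root-$n$ contraction with a quantitative Bernstein--von Mises theorem (Theorem~\ref{thm-bvm}). The first result needs two moments of $x$, and the other two need bounded $x$.

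The main difficulty is the large number of rare response values. If $P(y=j)\propto 1/(j\log^2j)$, a sample contains on the order of $n/\log n$ distinct values, each with its own cutpoint, and the expected log-likelihood is $-\infty$ at every parameter. All three theorems cover this case.

Section~\ref{sec-related} discusses earlier work. Section~\ref{sec-bnp} defines the posterior and states the consistency theorem. Section~\ref{sec-post} gives the sampler and the rates, and Section~\ref{sec-disc} notes the limitations. The proofs are in the Appendix.

\section{Related work}\label{sec-related}

For continuous responses, \citet{KW25} allow a data-dependent approximation in place of the prior in $F_Z$, add a location-scale adjustment, and prove joint consistency under several forms of misspecification. Their sampler again uses a surrogate likelihood, with an optional importance sampling correction.

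Root-$n$ theory for transformation models has mostly assumed a correct model. Rank likelihoods eliminate $g$, and they are efficient for continuous responses \citep{BR97} and for binary responses \citep{HB26}. \citet{Li23} prove joint asymptotic normality of the maximum likelihood estimator for a continuous response that is censored outside a fixed interval, with bounded covariates. Under misspecification, \citet{KLF04} study frailty models on a bounded time window, while \citet{KV12} and \citet{Mil21} treat posteriors of fixed dimension. We know of no earlier Bernstein--von Mises theorem for \eqref{tr}--\eqref{lm} that allows both misspecification and infinitely many response values.

When the cutpoints are known, exact draws can be obtained from an $n$-dimensional truncated normal distribution \citep{Bot17,Dur19,KW21}. This is practical only for moderate $n$, and \citet{KW21} turn to Gibbs sampling beyond about $n=500$. The mixing bounds of \citet{AZ25} for cumulative probit regression also hold the cutpoints fixed. Our sampler draws the cutpoints and the coefficients together.

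Several ingredients are borrowed. The prior is an analogue of those of \citet{Rub81} and, more closely, of \citet{KL03} for the jumps of a cumulative hazard. Concavity of the log-likelihood is due to \citet{Pra81}, and our overlap condition is a population version of the one in \citet{AA84}. The use of Stein's method with a vector field to prove semiparametric Bernstein--von Mises theorems is due to \citet{Ros26}; it is an infinitesimal form of the change of variables in \citet{CR15}. The new steps are a scaling argument for the tails, a product envelope for the posterior, and bounds on the least favorable direction that do not depend on the number of cutpoints.

\section{A Bayesian bootstrap for the transformation}\label{sec-bnp}

Let the data be iid from $P_0$, with empirical distribution $\Pn$, and write $Pf=\int f\,dP$. Let $\Y$ be the support of $y$, assumed to have at least two points. Only the order of these points matters, so we label them by consecutive integers that include $0$ and $1$. The parameter is $\vt=(\theta,g)$, where $g$ is a nondecreasing real sequence indexed by $\{j:j,j+1\in\Y\}$. If $\Y$ has a least or greatest element, the corresponding outer cutpoint is $-\infty$ or $\infty$. We use the topology of coordinatewise convergence. The negative log-likelihood of one observation is
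\[
\ell_\vt(x,y)=v(g_{y-1}-x'\theta,\ g_y-x'\theta),\qquad v(a,b)=-\log\{\Phi(b)-\Phi(a)\}.
\]

Like Rubin's bootstrap, our prior uses only the observed response values. We label these consecutively as well, keeping the labels $0$ and $1$. Almost surely, the two labelings eventually agree on any finite subset of $\Y$. Each observed value $k$ has a latent \emph{cell} $[g_{k-1},g_k)$. The two extreme cells are half-lines, and each interior cell has a width $\delta_k=g_k-g_{k-1}$. Given a probability distribution $\Pi$ for $\theta$, the posterior is
\begin{equation}\label{post}
\Pi_n(d\vt)\propto e^{-V(\vt)}\,\Pi(d\theta)\,dg_0\prod_{k\text{ interior}}\frac{d\delta_k}{\delta_k},\qquad V(\vt)=\sum_{i=1}^n\ell_\vt(x_i,y_i).
\end{equation}
The prior on the widths is the formal limit of independent gamma priors with vanishing shape and rate. It has no tuning parameters, and \eqref{post} does not depend on which cutpoint is labeled $g_0$. The proofs rely on its invariance under rescaling of each width.

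\subsection{Joint posterior consistency under model misspecification}

With $p_j=P_0(y=j)$, define
\[
M(\vt)=P_0[\ell_\vt(x,y)+\log p_y].
\]
This is the Kullback--Leibler divergence from $P_0$ to the model, minus the mutual information of $x$ and $y$ when the latter is finite. It remains meaningful when $P_0\ell_\vt=\infty$ for all $\vt$. Our identification condition says that no linear score orders the responses perfectly:
\begin{equation}\label{overlap}
\Pr(y_1<y_2,\ u'x_1>u'x_2)>0\quad\text{for every }u\in\R^p\setminus\{0\}.\tag{O}
\end{equation}

\begin{theorem}\label{thm-con}
Suppose that $P_0\|x\|^2<\infty$. Then $M$ has a unique minimizer $\vt^*=(\theta^*,g^*)$ if and only if \eqref{overlap} holds. In that case, if $\theta^*$ is in the support of $\Pi$, then almost surely $\Pi_n$ is proper for all large $n$ and
\[
\limsup_{n\to\infty}n^{-1}\log\Pi_n(\vt\notin\U)<0\quad\text{for every neighborhood $\U$ of $\vt^*$.}
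\]
\end{theorem}

When the model is correct, $\vt^*$ is the true parameter and \eqref{overlap} says only that $\mathrm{Var}(x)$ is nonsingular. In particular, the posterior recovers the true cutpoints in Example~\ref{ex}.

\section{Posterior inference for the coefficients and the transformation}\label{sec-post}

For the quantitative results we add the following condition, whose prior requirement is met by every nondegenerate Gaussian prior:
\begin{equation}\label{bdd}
\text{$x$ is bounded, and $\Pi$ has a Lipschitz density $\pi$ with $\pi(\theta^*)>0$.}\tag{B}
\end{equation}

\subsection{Exact Monte Carlo sampling}

Let $\hat\vt$ minimize $V$, and use hats for quantities evaluated at $\hat\vt$. Write $(a_i,b_i)=(g_{y_i-1}-x_i'\theta,\ g_{y_i}-x_i'\theta)$. Subtracting a tangent plane from the convex function $v$ gives
\[
B_i(a,b)=v(a,b)-v(\hat a_i,\hat b_i)-\nabla v(\hat a_i,\hat b_i)\cdot(a-\hat a_i,\ b-\hat b_i)\ge0,
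\]
where an infinite endpoint is omitted from the linear term. We abbreviate $B_i=B_i(a_i,b_i)$. The score equations give $\sum_iB_i=V(\vt)-V(\hat\vt)$.

The idea is to minimize each $B_i$ over the location of its cell, which leaves a lower bound that separates across the widths. A small fraction of each $B_i$ is held back to control $\eta=(\theta,g_0)$. Let $n_k$ be the number of observations in cell $k$, put $\nu_k=n_k/(2n)$, and define
\[
W_k(\delta)=\sum_{i:y_i=k}\min_aB_i(a,a+\delta),\qquad
\xi=\max_\vt\Big\{\|\eta-\hat\eta\|_\infty:\sum_i\nu_{y_i}B_i\le1\Big\}.
\]

\begin{algorithm}[h]
\begin{enumerate}
\item Independently for each interior cell $k$, draw $\delta_k$ from the density proportional to $\delta^{-1}\exp\{-(1-\nu_k)W_k(\delta)\}$.
\item Draw $T\sim\mathrm{Gamma}(p+2,1)$ and $U\sim\mathrm{Uniform}([-1,1]^{p+1})$, and set $\eta=\hat\eta+\xi TU$.
\item Compute $H=1+\sum_iB_i-\sum_k(1-\nu_k)W_k(\delta_k)-\|\eta-\hat\eta\|_\infty/\xi$.
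\item Return $\vt$ with probability $e^{-H}\pi(\theta)/\sup\pi$. Otherwise go to step 1.
\end{enumerate}
\caption{Exact Monte Carlo sampling for $(\theta,g)\sim\Pi_n$.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm-mc}
If $\hat\vt$ exists uniquely and $\pi$ is bounded, Algorithm~\ref{alg} returns an exact draw from $\Pi_n$. Under \eqref{overlap} and \eqref{bdd} there is a constant $C$ such that, almost surely for all large $n$, these conditions hold and the expected number $\mathcal N_n$ of proposals per draw, given the data, satisfies
\[
\mathcal N_n\le\exp(C\log n/\log\log n)=n^{o(1)}.
\]
If $\Y$ is finite, then $\mathcal N_n\le C$.
\end{theorem}

The density of $\log\delta_k$ is log-concave with mode $\log\hat\delta_k$ (Lemma~\ref{lem-prof}). Step~1 can therefore use a standard envelope \citep{Dev86} that is flat between the two points where the log-density has dropped by one and exponential beyond them. It accepts with probability at least $(e-1)/(e+1)$. One proposal thus costs an expected $O(np)$ elementary operations and $O(n)$ solutions of a monotone scalar equation.

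The set-up is done once for all draws. It consists of computing $\hat\vt$, the $2(p+1)$ convex programs that give $\xi$, and two points per cell. As usual, exactness refers to exact arithmetic, including these optimizations. Any fixed cutpoint can serve as $g_0$. So can the one at which the empirical distribution function is nearest to $1/2$, since it eventually takes at most two values.

\subsection{Rates and normal approximation}

Let $L\ne0$ be a linear combination of $\theta$ and finitely many cutpoints. For a direction $h=(h_\theta,(h_j))$ with bounded entries, let $\dot\ell_h$ and $\ddot\ell_h\ge0$ be the first two derivatives of $t\mapsto\ell_{\vt^*+th}$ at zero. Set
\begin{equation}\label{sigma}
\sigma^2=\sup_h\{2L(h)-P_0\ddot\ell_h\}.
\end{equation}
Under a correct model this is the supremum of the Cram\'er--Rao bounds over these directions. We show that $0<\sigma^2<\infty$ and that a unique $h^*$ attains the supremum. Put $\psi^*=\dot\ell_{h^*}$ and $\tau^2=P_0\psi^{*2}$. With $\mathcal I=\nabla^2V(\hat\vt)/n$, the sample versions are
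\[
\hat\sigma^2=L'\mathcal I^{-1}L,\qquad\hat\tau^2=\Pn(L'\mathcal I^{-1}\nabla\ell_{\hat\vt})^2.
\]

\begin{theorem}\label{thm-bvm}
Assume \eqref{overlap} and \eqref{bdd}.
\begin{enumerate}
\item[(a)] Almost surely, $\hat\sigma\to\sigma$, $\hat\tau\to\tau$, and
\[
\sup_{E\text{ Borel}}\big|\Pi_n\{\sqrt n\,L(\vt-\hat\vt)\in E\}-N(0,\hat\sigma^2)(E)\big|\le n^{-1/2+o(1)}.
\]
\item[(b)] $\sqrt n\,L(\hat\vt-\vt^*)=-n^{-1/2}\sum_i\psi^*(x_i,y_i)+o_P(1)$, which converges in distribution to $N(0,\tau^2)$.
\item[(c)] If the model is correct, then $\tau=\sigma$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give posterior contraction at rate $n^{-1/2}$ for $\theta$ and for each $g_j$. By the Cram\'er--Wold device, they also give joint normal limits for any finite set of coordinates. Under a correct model, equal-tailed credible intervals have asymptotically nominal coverage. Under misspecification with $\tau>0$, nominal coverage of $L(\vt^*)$ is restored by rescaling the draws of $L(\vt)$ about $L(\hat\vt)$ by the factor $\hat\tau/\hat\sigma$.

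\section{Conclusion}\label{sec-disc}

A Bayesian bootstrap on the cell widths makes it possible to keep both the exact likelihood and independent sampling. The resulting posterior converges to the best approximation of the truth, at the parametric rate, for every response distribution.

The results have limits. They concern the Gaussian linear model with fixed $p$, whereas Theorem~2 of \citet{KW21} identifies its prior-dependent limit for general latent models. Theorems~\ref{thm-mc} and~\ref{thm-bvm} need bounded covariates. Their constants depend on $P_0$ and $p$ and may be large, and we have not studied the sampler numerically.

\appendix
\section{Proofs and technical details}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or on a cell index $k$.

\subsection{Gaussian cell probabilities}

For $a<b$, not both infinite, put $\delta=b-a$, $D=\Phi(b)-\Phi(a)$, and
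\[
\alpha=\frac{\phi(a)}D,\quad\beta=\frac{\phi(b)}D,\quad r=\alpha-\beta,\quad\kappa^-=\alpha(r-a),\quad\kappa^+=\beta(b-r),\quad\omega=\delta\beta.
\]
Any product containing $\phi(\pm\infty)$ is zero. If $\epsilon$ is standard normal conditioned on $[a,b]$, then $r=\E\epsilon$ and $\kappa:=\kappa^-+\kappa^+=1-\mathrm{Var}(\epsilon)\in(0,1)$. Differentiation gives $\nabla v=(\alpha,-\beta)$ and $\nabla r=(\kappa^-,\kappa^+)$. The second derivative of $v$ in the direction $(s,t)$ is
\begin{equation}\label{hess}
\alpha\beta(t-s)^2+\kappa^-s^2+\kappa^+t^2.
\end{equation}
Thus $v$ is convex. Under translation of $[a,b]$ it is nonnegative with second derivative at most one, so $\sqrt v$ is 1-Lipschitz under translation. Also, $v\ge\max(a,-b,0)^2/2$.

\begin{lemma}\label{lem-cell}
Regard $r$ and $\omega$ as functions of $(a,\delta)$, with subscripts for derivatives. Always $|r|\le1+|a|$ and $\omega\le C(1+|a|+\delta)^2$. For fixed $A>0$, the following hold uniformly over $a\ge-A-1$.
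\begin{enumerate}
\item[(i)] $\alpha\ge c\max(1,1/\delta)$, $\beta\le C\alpha$, and $\kappa^-\ge c$.
\item[(ii)] $0\le r_\delta\le\omega\le C$. For $f\in\{r,\omega\}$, we have $|f_a|+|f_{aa}|\le C$ and $|f_{a\delta}|+|f_{\delta\delta}|\le C(1+|a|+\delta)^2\omega$.
\item[(iii)] While $\delta(1+|a|)$ stays bounded, each of $\log\omega$, $\log(\delta\alpha)$, $\omega_a$, $r-a$ and $r_a-1$ is $O\{\delta(1+|a|)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a\le r\le\phi(a)/\Phi(-a)\le1+|a|$. For finite $\delta$,
\begin{equation}\label{omega}
\omega^{-1}=\int_0^1\exp\{a\delta(1-t)+\delta^2(1-t^2)/2\}\,dt.
\end{equation}
Restricting the integral to $1-t\le(1+|a|+\delta)^{-2}$ gives the first bound on $\omega$.

Now let $a\ge-A-1$. The density of $\epsilon$ is at most $C\alpha$. Hence $1\le C\alpha\delta$, $\beta\le C\alpha$ and $r-a\ge c/\alpha$. Together with $\alpha\ge\phi(a)/\Phi(-a)$, this proves (i).

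The density of $\epsilon-a$ is proportional to $e^{-as-s^2/2}$ on $[0,\delta]$. It is stochastically largest at $a=-A-1$, $\delta=\infty$, so its moments are bounded. This bounds $r_a=\kappa$ and $r_{aa}=\E(\epsilon-r)^3$. Restricting \eqref{omega} to $t\le1/2$ gives $\omega\le2e^{(A+1)\delta-3\delta^2/8}$. Moreover $r_\delta=\kappa^+=\omega\,\E(1-t)$, where $t$ has density proportional to the integrand in \eqref{omega}. In differentiating these formulas, a derivative in $a$ costs a factor $C\delta$, and a derivative in $\delta$ costs $C(1+|a|+\delta)$. This gives (ii). Part (iii) follows from \eqref{omega}, $\delta\alpha=\omega e^{a\delta+\delta^2/2}$, $0\le r-a\le\delta$ and $\mathrm{Var}(\epsilon)\le\delta^2$.
\end{proof}

\begin{lemma}\label{lem-prof}
Fix an observation in an interior cell and drop its index. Let $w(\delta)=\min_aB(a,a+\delta)$, attained at $a^\circ(\delta)$. Then
\[
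\delta w'(\delta)=\min(\hat\alpha,\hat\beta)\,\delta-\varpi(\delta),\qquad\varpi>0,\quad\varpi(0+)=1,\quad-|\hat r|-2\le\varpi'\le0.
\]
In particular, $w$ is convex in $\log\delta$. Also $|a^\circ-\hat a|\le|\delta-\hat\delta|$, and if $\hat a\ge-A$ then $(a^\circ-\hat a)^2\le C(w+w^2)$.
\end{lemma}

\begin{proof}
The minimizer solves $r=\hat r$, so $da^\circ/d\delta=-\kappa^+/\kappa\in(-1,0)$. Along this curve, $w'=\hat\beta-\beta$ and $w''=\alpha\beta+\kappa^-\kappa^+/\kappa$.

The displayed claim is invariant under reflection, so assume $\hat r\ge0$. Then $a+b\ge0$ along the curve, and $\hat\beta\le\hat\alpha$. Put $\varpi=\delta\beta$, so that $\varpi(0+)=1$ and
\[
-(\log\varpi)'=\alpha-1/\delta+(b-r)\kappa^-/\kappa.
\]
Because $a+b\ge0$, we have $\delta/2\le b-r\le\delta$, $\delta\beta\le1$ and $\delta\alpha\ge e^{-\delta^2/8}\ge1-\delta^2/8$. Furthermore,
\[
D^2(\kappa^--\kappa^+)=\int_0^\delta s\{\phi(a)\phi(a+s)-\phi(b)\phi(b-s)\}\,ds\ge0,
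\]
since $b^2+(b-s)^2-a^2-(a+s)^2=2(a+b)(\delta-s)$. Therefore $\delta/8\le-(\log\varpi)'\le\hat r+\delta$. It follows that $\varpi\le e^{-\delta^2/16}$ and $0\le-\varpi'\le\hat r+2$.

For the last claim, put $s=|a^\circ-\hat a|$. Integrate \eqref{hess} along the segment from $(\hat a,\hat b)$ to $(a^\circ,a^\circ+\delta)$, using $\kappa^-\ge c$ on the part where $|a-\hat a|\le1$. This gives $w\ge c\min(s^2,s)$.
\end{proof}

\subsection{Consistency}

Write $m=x'\theta$, $R=1+\|\theta\|^2+g_0^2$ and $I_J=\{-J+1,\dots,J\}$. For a law $P$ with response probabilities $p_j$, let
\[
M_J^P=P[(\ell_\vt+\log p_y)\I_{y\in I_J}],\qquad t_J^P=P[\|x\|^2\I_{y\notin I_J}]+2P(y\notin I_J)^{1/2}.
\]
We omit the superscript for $P_0$. Let $q_j$ be the $N(0,2)$ probability of cell $j$. Since $(z-m)^2\ge z^2/2-m^2$, we have $\ell_\vt\ge-1-m^2/2-\log q_y$. As $\log(p_y/q_y)\ge1-q_y/p_y$, the negative part of $\ell_\vt+\log p_y$ is integrable. So $M$ is well defined and $M_J\to M$ pointwise. For any set $E$ of response values, the log-sum inequality gives
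\begin{equation}\label{logsum}
P[(\ell_\vt+\log p_y)\I_{y\in E}]\ge-P[(1+m^2/2)\I_{y\in E}]+p(E)\log\{p(E)/q(E)\}.
\end{equation}
Using $s\log s\ge-\sqrt s$, we obtain
\begin{equation}\label{nest}
M_{J'}^P\ge M_J^P-t_J^PR\qquad(J\le J'\le\infty).
\end{equation}

Call a sequence of laws $P_n$ \emph{admissible} if each has a finite interval of $\Y$ as its response support, $P_n\to P_0$ weakly, and $P_n\|x\|^2\to P_0\|x\|^2$. The relabeled empirical distributions are almost surely admissible. Neighborhoods below are open and restrict finitely many coordinates.

\begin{lemma}\label{lem-sep}
Assume $P_0\|x\|^2<\infty$. Then $M$ has a unique minimizer $\vt^*$ if and only if \eqref{overlap} holds. In that case, let $P_n$ be admissible and put $M^*=M(\vt^*)$.
\begin{enumerate}
\item[(i)] For each neighborhood $\U$ of $\vt^*$ there is $\varepsilon>0$ such that, for each large $J$ and then all large $n$, $M_J^{P_n}\ge M^*+4\varepsilon R$ outside $\U$ and $M_J^{P_n}\ge cR-C$ everywhere.
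\item[(ii)] $t_J^*:=P_0[\{2+(g_J^*-x'\theta^*)^2\}\I_{y>J}]+P_0[\{2+(g_{-J}^*-x'\theta^*)^2\}\I_{y\le-J}]\to0$.
\item[(iii)] Eventually $P_n\ell_\vt$, with half-lines as the extreme cells, has a unique minimizer $\vt(P_n)$. Moreover $\vt(P_n)\to\vt^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Necessity.} At $\theta=0$ and $g_j=\Phi^{-1}\{P_0(y\le j)\}$ we have $M=0$. Suppose \eqref{overlap} fails at $u$. Then $h_j=\operatorname{ess\,sup}(u'x\mid y\le j)$ is finite and nondecreasing, and $h_{y-1}\le u'x\le h_y$ almost surely wherever these are defined. Moving in the direction $(u,(h_j))$ can only enlarge the intervals $[g_{y-1}-m,g_y-m]$. So $M$ does not increase along this ray, and there is no unique minimizer.

\emph{Coercivity.} Assume \eqref{overlap}. If $y_1<y_2$, the tail bound for $v$ gives $\ell_\vt(x_1,y_1)+\ell_\vt(x_2,y_2)\ge(m_1-m_2)_+^2/4$. Take expectations over pairs with both responses in $I_J$. By \eqref{overlap} and compactness of the unit sphere, there is $J_0$ with
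\begin{equation}\label{coer}
P_0[\ell_\vt\I_{y\in I_{J_0}}]\ge c\|\theta\|^2.
\end{equation}
The same tail bound gives $g_j^2\le C_j(\|\theta\|^2+P_0[\ell_\vt\I_{y\in\{j,j+1\}}])$. Since $\ell_\vt\ge0$, it follows that $M_J\ge cR-C_J$ for $J\ge J_0$, with $c$ free of $J$. Apply \eqref{nest} at one $J$ for which $t_J\le c/2$. This gives $M_J\ge cR-C$ uniformly over large $J\le\infty$.

\emph{Existence and uniqueness.} Suppose that $J_s\to\infty$, with $J_s=\infty$ allowed, and that $M_{J_s}(\vt_s)$ is bounded above. Then $R(\vt_s)$ is bounded. By \eqref{nest}, so is each $M_J(\vt_s)$, and hence each coordinate of $\vt_s$. Pass to a subsequence with a limit $\vt$. Fatou's lemma and \eqref{nest} give $M_J(\vt)\le\liminf M_{J_s}(\vt_s)+Ct_J$, so
\begin{equation}\label{lsc}
M(\vt)\le\liminf M_{J_s}(\vt_s).
\end{equation}
Thus a minimizer exists, and its cutpoints are strictly increasing. If $h$ is the difference of two minimizers, convexity and \eqref{hess} force $h_{y-1}=h_y=x'h_\theta$ almost surely, at all finite endpoints. Then $x'h_\theta$ is constant, so $h=0$ by \eqref{overlap}.

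(i) There is $\varepsilon>0$ such that $M_J\ge M^*+5\varepsilon R$ outside $\U$ for all large $J$. Otherwise, coercivity and \eqref{lsc} would produce a minimizer outside $\U$. For each $j$, the law of $x$ given $y=j$ under $P_n$ converges in quadratic Wasserstein distance to that under $P_0$. Since $\sqrt{\ell_\vt}$ is $\|\theta\|$-Lipschitz in $x$, for fixed $J$ we get
\begin{equation}\label{ulln}
|M_J^{P_n}-M_J|\le o(1)(R+|M_J|)
\end{equation}
uniformly over the common set on which both are finite. This proves (i).

(ii) Apply \eqref{logsum} at $\vt^*$ with $E=\{j>J\}$. The left side tends to zero, and $q(E)\le\exp\{-(g_J^*)_+^2/4\}$. Hence $P_0(y>J)(g_J^*)_+^2\to0$. Since $g_J^*\ge g_0^*$, this controls the upper tail. The lower tail is symmetric.

(iii) The Wasserstein bound transfers \eqref{coer} to $P_n$. This excludes the ray in the necessity argument, so $P_n$ satisfies \eqref{overlap} and has a unique minimizer.

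To bound the minimum, keep $\theta^*$ and $g_j^*$ for $|j|\le J$. Split the half-line $\{g_J^*+\zeta:\zeta\ge0\}$ into cells whose masses under $\phi(\sqrt2\zeta)\,d\zeta$ are proportional to the $P_n$ probabilities of the values above $J$. Since $\phi(u+\zeta)\ge e^{-u^2}\phi(\sqrt2\zeta)$, these cells have $\ell+\log p_y\le2+(g_J^*-m)^2$. Treat the lower tail in the same way. Then $\limsup_n\min M_\infty^{P_n}\le M_J(\vt^*)+t_J^*$, which is below $M^*+\varepsilon$ for large $J$. Outside $\U$, part (i) and \eqref{nest} give $M_\infty^{P_n}\ge M^*+3\varepsilon$ eventually.
\end{proof}

\begin{proof}(Theorem~\ref{thm-con})
Fix a sample path on which $\Pn$ is admissible, and a neighborhood $\U$. Choose $J$ as in Lemma~\ref{lem-sep}(i), so large that $\U$ involves only $\theta$ and $(g_j)_{|j|\le J}$, that $t_J<\varepsilon$, and that $M_J(\vt^*)+t_J^*<M^*+\varepsilon$.

\emph{Integrating out the tails.} Suppose $N\ge1$ observations exceed $J$. Their likelihood, integrated over the widths of their cells, is
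\[
\Psi(g_J,\theta)=\int_{[0,\infty)^N}\prod_{i:y_i>J}\phi(g_J-m_i+\zeta_i)\,\mu(d\zeta).
\]
Here $\mu$ has Lebesgue density $\int\I\{g_{y_i-1}-g_J\le\zeta_i<g_{y_i}-g_J\text{ for all }i\}\prod_{k>J}d\delta_k/\delta_k$. By scale invariance of the prior, this density is unchanged when $\zeta$ is multiplied by $s>0$. Therefore
\[
\int\prod_i\phi(s\zeta_i)\,\mu(d\zeta)=s^{-N}\Psi(0,0).
\]
Also $0<\Psi(0,0)<\infty$, because $D/\delta\le1$ for interior cells and the last cell contributes a Gaussian tail. For $\zeta\ge0$,
\[
\zeta^2/2+u|u|\le(u+\zeta)^2\le2\zeta^2+2u^2.
\]
Let $i_+$ be the first observation above $J$. Since $g_J\ge g_0$, the last two displays give
\begin{equation}\label{tail}
-\sum_{y_i>J}\{1+(g_J-m_i)^2\}\le\log\frac{\Psi(g_J,\theta)}{\Psi(0,0)}\le\sum_{y_i>J}(1+g_0^2+m_i^2)-\tfrac12(g_J-m_{i_+})_+^2.
\end{equation}
The lower tail is symmetric. The constants $\Psi(0,0)$ cancel from the marginal posterior of $\theta$ and $(g_j)_{|j|\le J}$, so we drop them.

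\emph{Denominator.} Let $E_J=M^*-\sum_{j\in I_J}p_j\log p_j$. Integrate over a small neighborhood of $\vt^*$ in these coordinates. By \eqref{ulln} and the lower bound in \eqref{tail}, the normalizing constant is eventually at least $ce^{-n(E_J+\varepsilon)}$.

\emph{Numerator.} Set aside the first observation in each cell of $I_J$, along with the last term in \eqref{tail} and its lower-tail analogue. Removing finitely many observations preserves admissibility. By Lemma~\ref{lem-sep}(i) and $t_J<\varepsilon$, the remaining factors have product at most $e^{-n(E_J+2\varepsilon R)}$ outside $\U$, for large $n$.

The factors set aside cancel the prior terms $1/\delta_k$, because $D/\delta\le1$. They also supply a Gaussian upper tail for the largest remaining cutpoint and a Gaussian lower tail for the smallest. Each of these comes from \eqref{tail} or, if that tail of the data is empty, from an extreme cell. Their integral over the ordered cutpoints is at most $C(1+\|\theta\|)^{2J+1}$. Since $R\ge1+\|\theta\|^2$, the mass outside $\U$ is at most $Ce^{-n(E_J+2\varepsilon)}$.

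The same argument with the bound $cR-C$ shows that the total mass is finite. Hence $\Pi_n(\vt\notin\U)\le Ce^{-n\varepsilon}$ eventually.
\end{proof}

\subsection{Bounds at the fitted parameter}

From now on assume \eqref{overlap} and \eqref{bdd}, and rescale so that $\|x\|\le1$. In this subsection $P=P_n$ is admissible, $n$ is large, and all quantities are evaluated at $\vt(P)$. Constants do not depend on the admissible sequence. Put $A=1+\|\theta^*\|+|g_0^*|$, so that $\|\theta\|+|g_0|\le A$.

Here and below we give the estimates for cells $k\ge1$, whose lower endpoints satisfy $a=g_{k-1}-m\ge-A$. Cells $k\le0$ are covered by the reflection $(x,y,g_j)\mapsto(-x,1-y,-g_{-j})$.

Write $S_k=P(y>k)$. The score equation for $g_k$ is
\[
\lambda_k:=P[\beta\I_{y=k}]=P[\alpha\I_{y=k+1}].
\]

\begin{lemma}\label{lem-cut}
For each finite cutpoint with $k\ge0$, $(1+|g_k|)^2\asymp\log(e/S_k)$ and $\lambda_k\ge cS_k(1+|g_k|)$.
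\end{lemma}

\begin{proof}
Let $q_k$ now be the $N(A,1)$ probability of cell $k$. For a fixed cell, $\beta$ increases with $m$ and $\alpha$ decreases. Since $m\le A$, the score equations give, at every cutpoint,
\[
p_k/q_k\ge\lambda_k/\phi(g_k-A)\ge p_{k+1}/q_{k+1}.
\]
So $p_k/q_k$ is nonincreasing. This implies $S_k\le\Phi(A-g_k)$ and $\lambda_k\ge S_k\phi(g_k-A)/\Phi(A-g_k)$. The same argument with $-A$ gives $S_k\ge\Phi(-A-g_k)$. Since $g_k\ge-A$, the usual normal tail bounds finish the proof.
\end{proof}

By \eqref{hess}, the Hessian of $P\ell_\vt$ is the quadratic form
\[
Q_P(h)=P[\alpha\beta(h_y-h_{y-1})^2+\kappa^-(h_{y-1}-x'h_\theta)^2+\kappa^+(h_y-x'h_\theta)^2].
\]
Let $h$ maximize $2L-Q_P$, and let $\psi=\nabla\ell\cdot h$. Put $\rho_k=(h_k-h_{k-1})/\delta_k$ for interior cells and $\rho_k=0$ for extreme cells. For $k\ge1$,
\[
\psi(x,k)=f_k(m)\cdot(1,x'h_\theta),\qquad f_k=(rh_{k-1}-\rho_k\omega,\ -r),
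\]
where $r$ and $\omega$ are evaluated at $(g_{k-1}-m,\delta_k)$. Let $\|f\|$ be the $C^1$ norm on $|m|\le\|\theta\|$, and put $d_k=\min(\delta_k,1)$. Fix $J_1\ge J_0$ such that $L$ involves only $\theta$ and $(g_j)_{|j|\le J_1}$.

\begin{lemma}\label{lem-dir}
(i) The quantities $\|h_\theta\|$, $|h_k|$ and $|\rho_k|$ are at most $C$.

(ii) For each finite cutpoint, $\|f_{k+1}\|\le C(1+|g_k|)$ if $k\ge0$, and
\[
\|f_{k+1}-f_k\|\le C(d_k+d_{k+1})(1+|g_k|)^2\quad\text{if }k>J_1.
\]

(iii) The direction $h$ converges coordinatewise to the unique maximizer $h^*$ in \eqref{sigma}. Moreover $L(h)\to\sigma^2\in(0,\infty)$, $P\psi^2\to\tau^2<\infty$, and $P_0\psi^*=0$.
\end{lemma}

\begin{proof}
(i) The part of $Q_P$ coming from $y\in I_{J_1}$ converges to a form in $h_\theta$ and $(h_j)_{|j|\le J_1}$. This form is positive definite, by the choice of $J_0$ and the uniqueness argument in Lemma~\ref{lem-sep}. Since $Q_P(h)=L(h)$, the quantities $\|h_\theta\|$ and $|h_j|$, $|j|\le J_1$, are bounded by some $C$. Clipping every $h_k$ to $[-C,C]$ preserves $L$ and does not increase $Q_P$. By uniqueness, all $|h_k|\le C$.

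For an interior cell, let $G_k=P[\alpha\beta\I_{y=k}]$. Lemma~\ref{lem-cell}(i) gives $G_k\delta_k\ge c\lambda_k$. For $k>J_1$, take the first-order condition in the direction that raises all cutpoints $j\ge k$ by one. Since $\kappa^+\le\beta\delta$ and $\kappa\le1$, it gives
\[
|G_k\delta_k\rho_k|\le C(\lambda_k\delta_k+S_k).
\]
By Lemma~\ref{lem-cut}, $|\rho_k|\le C(1+\delta_k)$. Also $|\rho_k|\le C/\delta_k$, so $|\rho_k|\le C$. For $1\le k\le J_1$ the widths have positive limits, so the same bound holds.

(ii) The first bound follows from (i) and Lemma~\ref{lem-cell}. It implies the second unless $s=(\delta_k+\delta_{k+1})(1+|g_k|)\le1$. In that case the first-order condition for $h_k$ gives
\[
|G_{k+1}\delta_{k+1}\rho_{k+1}-G_k\delta_k\rho_k|\le C\lambda_k(\delta_k+\delta_{k+1}).
\]
By Lemma~\ref{lem-cell}(iii), both $G_k\delta_k$ and $G_{k+1}\delta_{k+1}$ equal $\lambda_ke^{O(s)}$. Hence $|\rho_{k+1}-\rho_k|\le Cs$. Together with $|h_k-h_{k-1}|\le C\delta_k$ and Lemma~\ref{lem-cell}(iii), this yields $\|f_{k+1}-f_k\|\le Cs$.

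(iii) Write $Q_0(h)=P_0\ddot\ell_h$. If $h\to\bar h$ coordinatewise along a subsequence, then $Q_0(\bar h)\le\liminf Q_P(h)$, because the contribution of each cell is nonnegative and converges. Conversely, take any bounded direction $\tilde h$ and hold it constant beyond $\pm J$. Cells outside $I_J$ then contribute at most $CP(y\notin I_J)$ to $Q_P$. Letting $n$ and then $J$ tend to infinity gives
\[
\liminf\{2L(h)-Q_P(h)\}\ge2L(\tilde h)-Q_0(\tilde h).
\]
So $\bar h$ attains \eqref{sigma}, and $L(h)=2L(h)-Q_P(h)\to\sigma^2$. The maximizer is unique because $Q_0$ is positive definite. A small multiple of an eventually constant direction with $L>0$ shows that $\sigma^2>0$.

Finally, (ii) and Lemma~\ref{lem-cut} give
\[
P[\psi^2\I_{y>J}]\le C\sum_{k>J}p_k\log(e/S_{k-1})\le C\int_0^{S_J}\log(e/u)\,du.
\]
On $I_J$, $\psi\to\psi^*$ uniformly. Since $P\psi=0$, the remaining claims follow.
\end{proof}

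\subsection{The sampler}

Fix a sample path on which $\Pn$ is admissible, and apply the preceding lemmas with $P=\Pn$. Let $\Et$ denote expectation under steps 1--2 of Algorithm~\ref{alg}. Let $\Delta$ denote the difference between a quantity and its value at $\hat\vt$. Following the reflection convention, $a_i$ now means the endpoint nearer to $g_0$. Define
\[
\Xi_k=\min\{n_k(\Delta\delta_k)^2,\ W_k+W_k^2\},\qquad\Lambda=\sum_i(\Delta a_i)^2+\sum_{k\text{ interior}}\Xi_k.
\]
Let $Y=2+\|\theta\|+\max_k|g_k|+\max_k|\hat g_k|$, with maxima over the finite cutpoints.

\begin{lemma}\label{lem-prop}
For large $n$, $\xi\le Cn^{-1/2}$, and $\Et(\Delta\delta_k)^2\le C/n$ for interior $k\in I_{J_1}$. For any constants $|u_l|\le1$,
\begin{equation}\label{hardy}
\sum_{k\ge1}n_{k+1}\,\Et\Big(\sum_{l=1}^ku_l\Delta\delta_l\Big)^2\le C\log\log n.
\end{equation}
Moreover $\Et\Lambda\le C\log n/\log\log n$, and $\Et\Lambda\le C$ if $\Y$ is finite. Finally, $\Et W_k\le2$, and $(\Et Y^q)^{1/q}\le C_q\log n$ for each $q\ge2$.
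\end{lemma}

\begin{proof}
For $k\in I_{J_1}\cap\Y$ we have $\nu_k\ge c$. In a fixed neighborhood of $\hat\vt$, these cells give $\sum_i\nu_{y_i}B_i$ a Hessian of at least $cn$ in the coordinates they involve, as in Lemma~\ref{lem-dir}(i). Convexity then gives $\xi\le Cn^{-1/2}$.

\emph{One width.} For an interior cell $k\ge1$, put $N_k=\sum_{l>k}n_l$ and $\Gamma_k=\sum_{y_i=k}\min(\hat\alpha_i,\hat\beta_i)$. By Lemmas~\ref{lem-cell}(i) and~\ref{lem-cut},
\[
\Gamma_k\ge cN_k(1+|\hat g_k|).
\]
By Lemma~\ref{lem-prof}, $\delta W_k'(\delta)=\Gamma_k(\delta-\hat\delta_k)+F_k(\delta)$. Here $F_k$ is nondecreasing, vanishes at $\hat\delta_k$, and has Lipschitz constant at most $Cn_k(1+|\hat g_k|)$. Integration by parts in $\log\delta$ gives
\[
(1-\nu_k)\,\Et[f(\delta_k)\,\delta_kW_k'(\delta_k)]=\Et[\delta_kf'(\delta_k)]
\]
for the functions $f$ used below. There are no boundary terms, because $W_k$ grows logarithmically at zero and linearly at infinity.

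Take $f=\operatorname{sign}(\Delta\delta_k)|\Delta\delta_k|^{q-1}$. By H\"older's inequality, the $L^q$ norm $s$ of $\Delta\delta_k$ satisfies $\Gamma_ks^2\le2(q-1)(\hat\delta_k+s)$. Hence
\begin{equation}\label{mom}
(\Et|\Delta\delta_k|^q)^{2/q}\le C_q(\hat\delta_k/\Gamma_k+\Gamma_k^{-2}).
\end{equation}
This proves the claim for $k\in I_{J_1}$. It also bounds the moments of $Y$, since $\sum\hat\delta_k\le C\sqrt{\log n}$ and the $N_k$ are distinct positive integers.

Write $s_k^2=\Et(\Delta\delta_k)^2$. Taking $f=1$ gives
\begin{equation}\label{bias}
|\Et\Delta\delta_k|\le\min(1,Cn_k/N_k)\,s_k\le Cs_k\,n_k/N_{k-1}.
\end{equation}
Next, $F=(1-\nu_k)W_k$ is convex in $u=\log(\delta_k/\hat\delta_k)$ and has minimum zero at $u=0$, so $F\le uF'$. Integration by parts gives $\Et F\le\Et[uF']=1$ and $\Et F^2\le\Et[uFF']=\Et[F+uF']\le2$. Thus $\Et W_k\le2$ and $\Et(W_k+W_k^2)\le10$.

\emph{Sums of widths.} By \eqref{mom} and Lemma~\ref{lem-cut},
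\begin{equation}\label{loglog}
\sum_kN_ks_k^2\le C\sum_k\frac{\hat\delta_k}{1+\hat g_k-\hat g_0}+C\sum_{N=1}^n\frac1{N\log(en/N)}\le C\log\log n.
\end{equation}
By independence, the variances contribute at most $\sum_lN_ls_l^2$ to \eqref{hardy}. For the means, use the telescoping bounds
\[
\sum_{l\le k}\frac{n_l}{N_{l-1}}N_l^{-1/2}\le2N_k^{-1/2},\qquad\sum_{k\ge l}n_{k+1}N_k^{-1/2}\le2N_l^{1/2}.
\]
With \eqref{bias} and the Cauchy--Schwarz inequality, they give
\[
\sum_kn_{k+1}\Big(\sum_{l\le k}|\Et\Delta\delta_l|\Big)^2\le C\sum_kn_{k+1}N_k^{-1/2}\sum_{l\le k}N_l^{1/2}s_l^2\le C\sum_lN_ls_l^2.
\]
This proves \eqref{hardy}. Since $\Et\|\Delta\eta\|^2\le C/n$, it follows that $\Et\sum_i(\Delta a_i)^2\le C\log\log n$.

Cells with $n_k\le N_k\sqrt{\log n}$ contribute at most $C\sqrt{\log n}\,\log\log n$ to $\sum\Et\Xi_k$, by \eqref{loglog}. Every other cell has $N_{k-1}>N_k\sqrt{\log n}$. So there are at most $2\log n/\log\log n$ of them, and each contributes at most $10$. If $\Y$ is finite, there are boundedly many widths, each with $s_k^2\le C/n$, and so $\Et\Lambda\le C$.
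\end{proof}

\begin{proof}(Theorem~\ref{thm-mc})
Since $V$ is convex with a unique minimizer, $0<\xi<\infty$. Convexity also gives $\sum_i\nu_{y_i}B_i\ge\|\Delta\eta\|_\infty/\xi-1$. Together with $\sum_{y_i=k}B_i\ge W_k$, this shows that $H\ge0$. The density of $TU$ at $z$ is proportional to $\int_{\|z\|_\infty}^\infty e^{-t}dt=e^{-\|z\|_\infty}$. Hence, relative to $d\eta\prod d\delta_k/\delta_k$, the proposal density times the acceptance probability is proportional to $\pi e^{-V}$. This proves exactness.

Under \eqref{overlap} and \eqref{bdd}, $\hat\vt$ eventually exists uniquely by Lemma~\ref{lem-sep}(iii), and a Lipschitz density is bounded. The second derivative of $B_i$ under translation is at most one. So in an interior cell,
\[
B_i-w_i\le\tfrac12(a_i-a_i^\circ)^2\le(\Delta a_i)^2+(a_i^\circ-\hat a_i)^2,
\]
while $B_i\le(\Delta a_i)^2$ in an extreme cell. Lemma~\ref{lem-prof} gives $\sum_{y_i=k}(a_i^\circ-\hat a_i)^2\le C\Xi_k$. Therefore $H\le1+\sum_k\nu_kW_k+C\Lambda$, and $\Et H\le2+C\Et\Lambda$.

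The event $T\le1$ has a fixed positive probability, and on it $\pi(\theta)\ge c$ for large $n$. Jensen's inequality conditional on this event gives $1/\mathcal N_n\ge c\exp(-C\Et H)$. Lemma~\ref{lem-prop} completes the proof.
\end{proof}

\subsection{Normal approximation}

\begin{proof}(Theorem~\ref{thm-bvm}(a))
The limits of $\hat\sigma$ and $\hat\tau$ are in Lemma~\ref{lem-dir}(iii). Let $h$ and $\rho_k$ be those of Lemma~\ref{lem-dir} for $P=\Pn$. A dot now denotes differentiation along the vector field
\[
\dot\theta=h_\theta,\qquad\dot g_0=h_0,\qquad\dot\delta_k=\rho_k\delta_k.
\]
This field is constant in the coordinates $(\eta,\log\delta)$, in which the prior for $g$ is Lebesgue measure. It is also affine in $\vt$ and equals $h$ at $\hat\vt$. Since $\nabla V(\hat\vt)=0$, the linear Taylor polynomial of $\dot V$ at $\hat\vt$ is $nL(\Delta\vt)$. We first show that the remainder $\mathcal R=\dot V-nL(\Delta\vt)$ satisfies
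\begin{equation}\label{rem}
\Et|\mathcal R|\le n^{o(1)}.
\end{equation}

An observation in cell $k\ge1$ contributes $r(a_i,\delta_k)\dot a_i-\rho_k\omega(a_i,\delta_k)$ to $\dot V$, where
\[
\dot a_i=h_0+\sum_{1\le l<k}\rho_l\delta_l-x_i'h_\theta.
\]
At $\hat\vt$ this equals $h_{k-1}-x_i'h_\theta$, which is bounded. Let $\Omega_i=\int|\delta_k-s|\,\omega(\hat a_i,s)\,ds$, with the integral taken between $\hat\delta_k$ and $\delta_k$. Set $\Omega_i=0$ in an extreme cell. Since $0\le\omega\le C$, we have $\Omega_i\le C(\Delta\delta_k)^2$ and $\{\int\omega(\hat a_i,s)\,ds\}^2\le C\Omega_i$.

Work on the event $\mathcal E=\{\|\Delta\theta\|+|\Delta g_0|\le1\}$, where $a_i\ge-A-1$. Expand $f\in\{r,\omega\}$ first in $a$ at the width $\delta_k$, and then in $\delta$ at $\hat a_i$. By Lemma~\ref{lem-cell}(ii),
\[
|\Delta f-\hat f_a\Delta a_i-\hat f_\delta\Delta\delta_k|\le C(\Delta a_i)^2+CY^2(\Omega_i^{1/2}|\Delta a_i|+\Omega_i),
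\]
and $|\Delta r|\le|\Delta a_i|+C\Omega_i^{1/2}$. So observation $i$ contributes at most $CY^2\{\Omega_i+(\Delta a_i)^2+(\Delta\dot a_i)^2\}$ to $|\mathcal R|$.

By \eqref{hess} and Lemma~\ref{lem-cell}(i), $\omega(\hat a_i,s)\le Cs\,\partial_b^2v(\hat a_i,\hat a_i+s)$. Taylor's formula and Lemma~\ref{lem-prof} then give
\[
\Omega_i\le CY\,B_i(\hat a_i,\hat a_i+\delta_k)\le CY\{w_i+(a_i^\circ-\hat a_i)^2\}\le CY(w_i+w_i^2).
\]
Thus $\sum_{y_i=k}\Omega_i\le CY\Xi_k$, and on $\mathcal E$,
\[
|\mathcal R|\le CY^3\Big\{\Lambda+\sum_i(\Delta\dot a_i)^2\Big\}.
\]
By Lemma~\ref{lem-prop}, the expression in braces has mean at most $C\log n$. Everywhere, $|\mathcal R|\le CnY^2$ by Lemma~\ref{lem-cell}. For each $\varepsilon>0$, the event $\mathcal E^c\cup\{Y>n^\varepsilon\}$ has proposal probability smaller than any power of $n$. Its contribution is negligible by the Cauchy--Schwarz inequality, which proves \eqref{rem}.

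Because $H\ge0$, any $F\ge0$ satisfies
\begin{equation}\label{dom}
\frac{\int Fe^{-V}}{\int\pi e^{-V}}=\frac{\Et[Fe^{-H}]}{\Et[\pi e^{-H}]}\le C\mathcal N_n\,\Et F,
\end{equation}
where the integrals are over $(\eta,\log\delta)$. Let $Z=\sqrt n\,L(\Delta\vt)/\hat\sigma$. For continuous $\varphi:\R\to[0,1]$, Stein's equation $f'(z)-zf(z)=\varphi(z)-\int\varphi\,d\Phi$ has a $C^1$ solution with $|f|\le2$ and $|f'|\le2$ \citep[Lemma~2.4]{CGS11}.

The function $f(Z)\pi e^{-V}$ is locally Lipschitz. It and its derivative along the field are integrable, by \eqref{dom} and the moments of $Y$. That derivative therefore integrates to zero. Substituting $\dot V=\sqrt n\,\hat\sigma Z+\mathcal R$, dividing by $\sqrt n\,\hat\sigma$, and applying \eqref{dom} gives
\[
\big|\Pi_n[f'(Z)-Zf(Z)]\big|\le C\mathcal N_n\big\{\Et|L(\dot\vt)-\hat\sigma^2|+n^{-1/2}(1+\Et|\mathcal R|)\big\}.
\]
The term $1$ accounts for $\dot\pi$, which is bounded. Since $L(h)=\hat\sigma^2$, we have $|L(\dot\vt)-\hat\sigma^2|\le C\sum_{k\in I_{J_1}}|\Delta\delta_k|$, which has mean $O(n^{-1/2})$. By Theorem~\ref{thm-mc} and \eqref{rem}, the right side is at most $n^{-1/2+o(1)}$, uniformly in $\varphi$. The supremum of the left side over $\varphi$ is the total variation distance.
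\end{proof}

\begin{proof}(Theorem~\ref{thm-bvm}(b))
We differentiate the fitted parameter along a segment from the population to the sample, as in von Mises calculus. Use the population labels, and let $\Gn=\sqrt n(\Pn-P_0)$.

Let $P_0^K$ be the law obtained by clipping $y$ to $[-K,K]$. By Lemma~\ref{lem-sep}(iii), we may choose $K\ge\max(n,\max_i|y_i|)$ with $|L\{\vt(P_0^K)-\vt^*\}|\le1/n$. Put $P_t=(1-t)P_0^K+t\Pn$ for $0\le t<1$. Almost surely, these laws are admissible for every choice of $t=t(n)$. Lemmas~\ref{lem-sep}(iii), \ref{lem-cut} and~\ref{lem-dir} therefore hold uniformly in $t$.

Let $\psi_t$ be the function $\psi$ for $P_t$, composed with the clipping. The implicit function theorem gives $\frac d{dt}L\{\vt(P_t)\}=-n^{-1/2}\Gn\psi_t$.

Consider the limit $t\to1$. For any $\vt$ with strictly increasing cutpoints, $t\Pn\ell_{\vt(P_t)}\le P_t\ell_\vt$. Shrinking the unobserved cells, or sending them to infinity, gives $\limsup_{t\to1}\Pn\ell_{\vt(P_t)}\le V(\hat\vt)/n$. Merging the unobserved cells of $\vt(P_t)$ into neighboring observed cells can only lower this loss. The merged parameters thus minimize $V$ in the limit, and so converge to $\hat\vt$. For large $n$, merging does not affect $L$. Hence
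\begin{equation}\label{path}
\sqrt n\,L(\hat\vt-\vt^*)=-\int_0^1\Gn\psi_t\,dt+O(n^{-1/2}).
\end{equation}

Fix $J>J_1$. The function $\psi_t\I_{y\in I_J}$ depends smoothly on finitely many coordinates of $(\vt,h)$, and these converge to those of $(\vt^*,h^*)$ uniformly in $t$. A Lipschitz family with a bounded finite-dimensional index is Donsker. So $\sup_t|\Gn[(\psi_t-\psi^*)\I_{y\in I_J}]|=o_P(1)$.

For the upper tail, define
\[
Z_l=\sup\big\{\|\Gn[(1,x')\,\I_{u'x>s}\,\I_{y>k}]\|:u\in\R^p,\ s\in\R,\ P_0(y>k)\le2^{-l}\big\}.
\]
For a VC-subgraph class with envelope $F$, $\E\sup|\Gn f|\le C(P_0F^2)^{1/2}$, with $C$ depending only on the VC index \citep[Theorems~2.6.7 and~2.14.1]{VW96}. Hence $\E Z_l\le C2^{-l/2}$. Write a $C^1$ function $f$ as a constant plus an integral of the indicators $\I_{m>s}$. This shows that
\[
|\Gn[f(m)\cdot(1,x'h_\theta)\,\I_{y>k}]|\le C\|f\|Z_l\quad\text{whenever }P_0(y>k)\le2^{-l}.
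\]
Apply this to each term of the finite sum
\[
f_{\min(y,K)}\,\I_{y>J}=f_{J+1}\I_{y>J}+\sum_{J<k<K}(f_{k+1}-f_k)\I_{y>k}.
\]
Group the indices $k$ according to $2^{-l-1}<P_0(y>k)\le2^{-l}$, and put $\Theta_l=1+l-\log(1-t)$. Since $P_t(y>k)\ge(1-t)P_0(y>k)$, Lemma~\ref{lem-cut} gives $1+|g_k|\le C\Theta_l^{1/2}$ in group $l$. The sum of $d_k+d_{k+1}$ over that group is then also at most $C\Theta_l^{1/2}$. By Lemma~\ref{lem-dir}(ii), group $l$ contributes at most $C\Theta_l^{3/2}Z_l$. Integrating in $t$ gives
\[
\int_0^1|\Gn[\psi_t\I_{y>J}]|\,dt\le C\sum_{l\ge l_J}(1+l)^{3/2}Z_l,\qquad l_J=\lfloor-\log_2P_0(y>J)\rfloor,
\]
with $C$ free of $J$. The expectation of the right side tends to zero as $J\to\infty$, uniformly in $n$. The lower tail is symmetric. The variance of $\Gn[\psi^*\I_{y\notin I_J}]$ also tends to zero, because $P_0\psi^{*2}<\infty$. So \eqref{path} equals $-\Gn\psi^*+o_P(1)$. Since $P_0\psi^*=0$, the central limit theorem proves (b).
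\end{proof}

\begin{proof}(Theorem~\ref{thm-bvm}(c))
Fix $x$, and let $D_j(t)$ be the difference of normal distribution functions that defines the probability of $y=j$ at $\vt^*+th^*$. At $t=0$, $\ddot\ell_{h^*}=\psi^{*2}-D_y''/D_y$. The sum $\sum_jD_j''(0)$ telescopes, with boundary terms $\phi'(g_j^*-x'\theta^*)(h_j^*-x'h_\theta^*)^2$. These vanish, because $h^*$ is bounded and, under a correct model, $g_j^*$ tends to or equals $\pm\infty$ at the ends of $\Y$. Hence $\tau^2=P_0\ddot\ell_{h^*}$. Optimizing \eqref{sigma} over multiples of $h^*$ shows that $P_0\ddot\ell_{h^*}=L(h^*)=\sigma^2$.
\end{proof}

\end{document}
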